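# Approximate Voronoi Diagrams Beyond the Euclidean Norm: How Much of the Grid Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Har-Peled, Indyk and Motwani answer $(1+\varepsilon)$-approximate near neighbor queries in $\ell_s^d$ with a table of $n\cdot O(1/\varepsilon)^d$ grid cells, and merge such grids into an approximate Voronoi diagram. For the Euclidean norm, the exponent of $1/\varepsilon$ was later halved. We show how far it can be lowered in other norms, for fixed $d$, small $\varepsilon$ and large $n$.

For $1\le s\le 2$, the best exponent for diagrams with possibly overlapping cells of constant complexity lies between $(d-O(\sqrt d))/s$ and $d/s$. It remains $(1-o(1))d/s$ for structures that certify each negative answer by $2^{o(d)}$ stored regions, each convex or of constant complexity. With $2^{O(d)}$ regions it can be brought close to $d/2$. We also construct a norm in which $\varepsilon^{-o(1)}$ such regions per query leave the exponent at least $d-3$, and show that exponent $d-2$ suffices for near neighbor queries in every norm when $d\ge3$.

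**ACM Classification:** F.2.2

**AMS Classification:** 68U05, 68Q17

**Key words and phrases:** approximate nearest neighbor, approximate Voronoi diagram, normed spaces, lower bounds

## 1 Introduction

Let $P$ be a set of $n$ points, called *sites*, in a $d$-dimensional normed space. An *approximate Voronoi diagram* (AVD) covers the space by simple cells and labels each cell with a site that is a $(1+\varepsilon)$-approximate nearest neighbor of all its points. The corresponding decision problem is the *approximate near neighbor* problem. There a radius $r$ is fixed, and whenever the query has a site within distance $r$, one must report a site within distance $(1+\varepsilon)r$.

Har-Peled, Indyk and Motwani [15, Theorems 3.16 and 3.18] solve both problems with uniform grids, using roughly $(1/\varepsilon)^d$ cells per site. Their method is insensitive to the norm, and their main results are stated for $\ell_1$ and extended to $\ell_s$, $s\in[1,2]$.

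A grid looks wasteful, and in the Euclidean norm it is. Arya, da Fonseca and Mount [3] replaced cubes by ellipsoids adapted to the data and reduced the space to $O(n/\varepsilon^{d/2})$. This bypassed the earlier lower bound [5], which assumed fat axis-parallel cells. One may ask whether better cells would halve the exponent in the other norms as well. We show that they would not.

**Our results.** The dimension is fixed, and the lower bounds hold for small $\varepsilon$ and all $n\ge\varepsilon^{-d}$. Cells have constant description complexity and may overlap. We also consider *certificate schemes*, which justify the answer "no near neighbor" by exhibiting at most $T$ stored regions, each convex or of constant complexity. A diagram gives a scheme with $T=1$. We prove:

1. For $s\in[1,2]$, some point sets in $\ell_s^d$ require AVDs of size $\Omega(n/\varepsilon^{(d-O(\sqrt d))/s})$. Every point set has one of size $O(n\log(1/\varepsilon)/\varepsilon^{d/s})$. For $\ell_1$, the lower bound also holds for convex cells of unlimited complexity (Corollary 2.6 and Theorem 4.4).

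2. For $s\in[1,2]$, some point sets in $\ell_s^d$ require certificate schemes of size $\Omega(n/\varepsilon^{(d-9\lambda)/s})$, provided that $\lambda=\sqrt d+(d^2\ln T)^{1/3}$ is below $d/9$. On the other hand, for each integer $L\ge1$, size $O(n/\varepsilon^{d/2+d/L})$ is possible with $T=(L+1)^d+1$ (Corollary 2.7 and Theorem 4.5).

3. For each $d\ge4$ there is a norm on $\mathbb R^d$ in which AVDs require size $\Omega(n/\varepsilon^{d-3})$, and certificate schemes with $T\le\varepsilon^{-1/(2d)}$ require size $\Omega(n/(\varepsilon^{d-3}T^{d^2}))$. In every norm on $\mathbb R^d$, $d\ge3$, there are AVDs of size $O(n\log(1/\varepsilon)/\varepsilon^{d-1})$ and schemes of size $O(n/\varepsilon^{d-2})$ with $T=O(1)$ (Theorems 3.2 and 4.6).

By the first result, the exponent $d$ in [15] is optimal for $\ell_1$ up to lower-order terms, and the possible saving grows gradually as $s$ increases to 2. The second result is a form of the curse of dimensionality. For $s<2$, reducing the exponent $d/s$ by a constant factor requires exponentially many regions per query, and exponentially many are enough. By the third result, a method of this kind that works in all norms cannot improve the exponent of the grid by more than 3, even with $T$ polylogarithmic in $1/\varepsilon$.

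The upper bounds come with data structures of query time $O(\log(n/\varepsilon))$. We do not analyze preprocessing time. The lower bounds concern the geometric models of Section 1.2 and are not cell-probe bounds. We leave open the lower-order terms for $\ell_s$, and the additive gaps of 1 and 2 between the exponents in the third result.

**Our techniques.** Both lower bounds count corners. A convex set, or a set of constant complexity, has only $O(1)$ corners pointing in a given direction. We surround each of many queries by balls, so that any region that contains the query and avoids a fair share of those balls has a corner there.

The difficulty is to use far fewer sites than queries. In $\ell_s$ we place the queries on a product of spheres and give each site only a few nonzero blocks of coordinates. The distance to a site is then unaffected by the other blocks of the query, so one site serves many queries. The queries can be spaced about $\varepsilon^{1/s}$ apart, because moving a zero coordinate by that amount changes the $s$th power of the norm by $\varepsilon$. For the third result we design a norm whose balls meet a fixed cube of dimension $d-2$ in hyperplanes of many directions.

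For the upper bounds, we subtract a common convex function from all distance functions to make them concave, and then approximate their lower envelope. The exponent is determined by how steep the common function has to be.

### 1.1 Related work

**Prior work.** Arya, Malamatos and Mount [5] gave Euclidean AVDs of size roughly $n/\varepsilon^{d-1}$ and a nearly matching lower bound for fat axis-parallel cells. Gudmundsson, Seybold and Wong [13] proved tight bounds for cube-based diagrams of multiplicatively weighted sites. These lower bounds depend on the shape of the cells. Diagrams for general distance functions and for doubling metrics appear in [16] and [6]. As in [6], we allow the cells to form a cover.

The closest upper bound is due to Abdelkader, Arya, da Fonseca and Mount [1], who obtained space $O(n\log(1/\varepsilon)/\varepsilon^{d/2})$ for smooth distance functions. They list $\ell_s$ for all $s>1$ among the applications. However, their admissibility condition bounds the Hessian of the distance, which for $s<2$ is unbounded near the coordinate hyperplanes. Corollary 2.6 shows that diagrams of that size do not exist for $s<2$ and large $d$. Theorem 4.5 recovers the bound for data structures, with an arbitrarily small loss in the exponent. For $\ell_1$, range trees answer even exact queries in near-linear space [12], using a number of regions exponential in $d$.

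**Sources of the methods.** Certificate schemes are close in spirit to the models in which Erickson [11] studied emptiness queries. Counting connected components is a classical lower bound technique [7]. Our product of spheres is modeled on products of polygons, which have few facets and many vertices. Aronov et al. [2] showed that unions of translates of one convex body can be topologically complicated in the exact setting. Lemma 2.2 uses an observation of Odlyzko [17].

Convexification is taken from [1]. Lemma 4.1(a) adapts Dudley's approximation [10] and an observation of Erickson reported in [8]. Lemma 4.3 is a version, for all norms, of the decomposition in [4, 5].

### 1.2 Notation

We write $B(p,r)$ for a closed ball of the norm, $D_P(q)=\min_{p\in P}\|q-p\|$, and $|x|$ for Euclidean length. We assume $d\ge2$ and $\varepsilon\le1/2$. Fix a constant $b$, which is arbitrary in the lower bounds and large enough in the upper bounds. Multiplicative constants may depend on $d$, $b$ and the norm. Constants in exponents are absolute. Data structures use a real RAM with the floor function, in which the norm can be evaluated in constant time.

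A set is *tame* if it is a Boolean combination of at most $b$ basic sets. A basic set is the solution set of a polynomial inequality of degree at most $b$ or, when the norm is $\ell_s$, a ball.

**Definition 1.1.** An *$\varepsilon$-AVD* of $P$ is a finite cover of $\mathbb R^d$ by tame *cells*. Each cell has at most $b$ sites as *representatives*, and every point $q$ of the cell is within $(1+\varepsilon)D_P(q)$ of one of them. The *size* is the number of cells.

Our upper bounds use one representative per cell.

**Definition 1.2.** Fix a radius $r$. A *region* is a convex set, a tame set, or the complement of a ball $B(p,r)$. A region *excludes* the site $p$ if it is disjoint from $B(p,r)$. A query $q$ is *far* if $D_P(q)>(1+\varepsilon)r$. A *certificate scheme* of *size* $S$ and *width* $T$ is a family of $S$ regions such that, for every far query $q$, some $T$ or fewer of the regions containing $q$ together exclude all sites.

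No cost is charged for finding the regions. The complement of a ball models a single distance computation. A node of a range tree for $\ell_1$ supplies a halfspace that excludes the sites stored below it.

By the compressed quadtree construction [14], the complement of $m$ disjoint dyadic cubes splits into $O(m+1)$ axis-parallel boxes, possibly unbounded, and points can be located among them in logarithmic time. In particular, the bucketing structure of [15] is a scheme of width 1 and size $O(n/\varepsilon^d)$.

**Claim 1.3.** *In $\ell_s^d$, an $\varepsilon$-AVD of size $S$ gives, for every $r$, a scheme of width 1 and size $O(S)$, with a larger constant $b$. For $s=1$ this also holds if the cells are arbitrary convex sets.*

*Proof.* Remove from each cell the balls of radius $(1+\varepsilon)r$ about its representatives. The remainder contains all far queries of the cell and no point $x$ with $D_P(x)\le r$. It is tame if the cell is. For $s=1$ the balls are polytopes, so the remainder of a convex cell is a union of $O(1)$ convex sets. □

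## 2 Lower bound for the $\ell_s$ norms

### 2.1 Outline

Fix integers $J>w\ge1$ and $k\ge2$ with $Jk<d$. We work in a coordinate subspace $\mathbb R\times(\mathbb R^k)^J$ of $\mathbb R^d$. A point has a *free coordinate*, numbered 0, and $J$ *blocks* of $k$ coordinates each.

Each block of a query will be one of about $\delta^{-(k-1)}$ points on the unit sphere, where $\delta\approx\varepsilon^{1/s}$. A site will be a perturbed copy of a query in which all but $w$ blocks have been set to zero. There are then about $\delta^{-(J-w)(k-1)}$ queries per site.

In a scheme of width $T$, one region excludes a $1/T$ fraction of the sites derived from a given query. We show that their perturbations span most of the space. After the few remaining coordinates are fixed, the region has a corner at the query. The free coordinate lets us repeat the construction until there are $n$ sites.

### 2.2 Two lemmas

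**Corners.** Let $v_1,\dots,v_\rho$ be linearly independent, with $\rho\ge1$. Let $g=\sum_l v_l$ and $\delta>0$. Define
$$\Delta(q)=\{x:\ \langle v_l,x-q\rangle\le\delta\text{ for all }l,\ \ \langle g,x-q\rangle\ge0\}.$$
The *roof* of $\Delta(q)$ consists of its points with $\langle v_l,x-q\rangle=\delta$ for some $l$. Note that
$$|\langle v_l,x-q\rangle|\le\rho\delta\qquad\text{for all }x\in\Delta(q)\text{ and all }l.\tag{2.1}$$

A *definable family* is a family of sets described by one first-order formula over $(\mathbb R,+,\cdot,\exp)$ with varying real parameters. The tame sets form such a family. We use two facts. This structure is o-minimal [18]. Consequently, each member of a definable family is a union of a bounded number of cylindrical cells, with a bound that depends only on the formula [9, Chapter 3].

**Lemma 2.1.** *Let $Z$ be convex, or a member of a fixed definable family. Let $Q\subset Z$ be such that, for every $q\in Q$, the set $Z$ misses the roof of $\Delta(q)$ and $Q\cap\Delta(q)=\{q\}$. Then $|Q|=O(1)$, uniformly in $\delta$ and the vectors $v_l$.*

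*Proof.* We first split $Z$ into $O(1)$ pieces, each of which meets every halfspace $\langle g,x\rangle\ge\tau$ in a connected or empty set. A convex set is a single piece. Otherwise, change coordinates linearly so that $\langle g,x\rangle$ is the first coordinate. The transformed sets still form a definable family, with the matrix entries as further parameters. Take the cylindrical cells as pieces. Each is homeomorphic to a product of points and open intervals by a map that preserves the first coordinate, so it has the required property.

Suppose that $q,q'\in Q$ lie in the same piece, with $\langle g,q'\rangle\ge\langle g,q\rangle$. Let $Y$ be the part of that piece where $\langle g,x-q\rangle\ge0$. It is connected and contains both points. The set $Y\cap\Delta(q)$ is closed in $Y$. It is also open in $Y$, because $Y$ misses the roof. Hence $Y\subset\Delta(q)$, and so $q'=q$. □

**Sparse sign vectors.** Let $V$ be the set of vectors whose free coordinate is 1, which have exactly $w$ blocks in $\{-1,1\}^k$, and whose other blocks are zero.

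**Lemma 2.2.** *Let $V'\subset V$ satisfy $|V'|\ge|V|/T$. There are $\sigma^1,\dots,\sigma^\rho\in V'$ and a set $I$ of coordinates, with $0\notin I$ and*
$$|I|\le\frac{2Jk\ln T}{w},$$
*such that the $\sigma^l$ and the unit vectors $e_i$, $i\in I$, form a basis of $\mathbb R^{1+Jk}$.*

*Proof.* Choose a basis $\sigma^1,\dots,\sigma^\rho\in V'$ of the span of $V'$, and write it as the rows of a matrix. Column 0 is nonzero, so it extends to a basis of the column space. Let $I$ index the columns outside that basis. It remains to bound $|I|$.

A vector in the span is determined by its coordinates outside $I$. Suppose $I$ has $c_j$ coordinates in block $j$. Among the vectors of $V$ with a given set $A$ of nonzero blocks, the fraction lying in the span is at most $\prod_{j\in A}2^{-c_j}$. Also $2^{-c_j}\le1-c_j/(2k)$, since $c_j\in\{0,\dots,k\}$. Averaging over $A$ and applying Maclaurin's inequality gives
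$$\frac1T\le\binom Jw^{-1}\sum_{|A|=w}\prod_{j\in A}\Big(1-\frac{c_j}{2k}\Big)\le\Big(1-\frac{|I|}{2Jk}\Big)^w\le\exp\Big(-\frac{w|I|}{2Jk}\Big).\qquad□$$

### 2.3 The construction

Choose $C_0\ge1$, depending only on $d$, such that $\|M\xi\|_\infty\le d$ implies $\|\xi\|_\infty\le C_0$ for every nonsingular $\{-1,0,1\}$-matrix $M$ of order at most $d$. Set
$$u=wk+1,\qquad\delta=(7J\varepsilon)^{1/s},\qquad a=4uC_0^2\,\delta.$$
Here $u$ is the size of the support of a vector in $V$. Define the radius by
$$r^s=J-w+ua^s-\tfrac12a^{s-1}\delta.$$
For small $\varepsilon$ we have $r^s\le J$.

**Queries.** Let $E$ be a set of $\Theta(\delta^{-(k-1)})$ points on the unit sphere of $\ell_s^k$, at pairwise $\ell_\infty$ distance at least $(u+1)a$. To obtain it, take the first $k-1$ coordinates from a grid in $[0,1/k]^{k-1}$ and solve for the last. Let $E_0$ consist of $\nu$ distinct multiples of $(u+1)a$, with $\nu$ to be chosen later. The query set is $Q=E_0\times E^J$.

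**Sites.** For $q\in Q$ and $\sigma\in V$, let $p(q,\sigma)$ agree with $q+a\sigma$ on the support of $\sigma$ and be zero elsewhere. Let $P$ be the set of all these points. The point $p(q,\sigma)$ ignores $J-w$ blocks of $q$, so
$$|P|\le\nu\,|V|\,|E|^w.\tag{2.2}$$

**Claim 2.3.** *Every $q\in Q$ is far.*

*Proof.* Consider a site $p=p(q',\sigma)$. The zero blocks of $\sigma$ contribute exactly $J-w$ to $\|q-p\|_s^s$. If $q$ and $q'$ agree on the support of $\sigma$, the support contributes $ua^s$. Otherwise a single coordinate contributes at least $(ua)^s\ge ua^s$. Therefore
$$D_P(q)^s\ge r^s+\tfrac12\delta^s>r^s+3\varepsilon J\ge(1+\varepsilon)^sr^s.\qquad□$$

Let $W$ be the convex set of points of $\mathbb R\times(\mathbb R^k)^J$ all of whose blocks have $\ell_s$ norm at most 1. It contains $Q$.

**Claim 2.4.** *Let $q\in Q$, $\sigma\in V$ and $x\in W$. If $\|x-q\|_\infty\le C_0\delta$ and $\langle\sigma,x-q\rangle=\delta$, then $x\in B(p(q,\sigma),r)$.*

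*Proof.* Put $\xi=x-q$, so that $|\xi_i|\le a/2$. The zero blocks of $\sigma$ contribute at most $J-w$ to the $s$th power of the distance. A coordinate $i$ in the support contributes $(a-\sigma_i\xi_i)^s$. By Taylor's theorem,
$$(a-\tau)^s\le a^s-sa^{s-1}\tau+2a^{s-2}\tau^2\qquad\text{for }|\tau|\le a/2\text{ and }1\le s\le2.$$
Summing over the support gives
$$\|x-p(q,\sigma)\|_s^s\le J-w+ua^s-sa^{s-1}\delta+2uC_0^2a^{s-2}\delta^2.$$
The last term equals $\frac12a^{s-1}\delta$, so the right side is at most $r^s$. □

### 2.4 The result

**Theorem 2.5.** *Let $s\in[1,2]$, and let $J>w\ge1$ and $k\ge2$ be integers with $Jk<d$. For all small enough $\varepsilon$ and all $n\ge\varepsilon^{-wk}$, there are $n$ sites in $\ell_s^d$ and a radius $r$ for which every certificate scheme of width $T$ has size $\Omega(n/\varepsilon^{\alpha/s})$, where*
$$\alpha=(J-w)(k-1)-\frac{2Jk\ln T}{w}.$$

*Proof.* Take $\nu=\lfloor n/(|V||E|^w)\rfloor$, which is at least 1 for small $\varepsilon$. By (2.2) there are at most $n$ sites. Add distant sites until there are exactly $n$.

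Consider a scheme of size $S$ and a query $q\in Q$. By Claim 2.3, some region $R$ of the scheme contains $q$ and excludes $p(q,\sigma)$ for at least $|V|/T$ vectors $\sigma$. Apply Lemma 2.2 to these vectors, and give $q$ the label
$$\big(R;\ \sigma^1,\dots,\sigma^\rho;\ I;\ (\lfloor q_i/\delta\rfloor)_{i\in I}\big).$$
Since $0\notin I$, we have $|q_i|\le1$ for $i\in I$. The number of labels is therefore $O(S\,\delta^{-2Jk\ln T/w})$.

We show that each label is used $O(1)$ times. Let $Z$ be the set of $x\in R\cap W$ for which the values $\lfloor x_i/\delta\rfloor$, $i\in I$, are those in the label. It contains all queries with that label, and it is convex or belongs to a fixed definable family. Define $\Delta$ using $v_l=\sigma^l$.

Let $q$ have this label, and let $x\in Z\cap\Delta(q)$. Then $|x_i-q_i|\le\delta$ for $i\in I$. Together with (2.1) and the choice of $C_0$, this gives $\|x-q\|_\infty\le C_0\delta$. So $x$ is not another query. Nor is $x$ on the roof, for then Claim 2.4 would place it in a ball $B(p(q,\sigma^l),r)$, which $R$ avoids. Lemma 2.1 now applies.

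Comparing the number of queries with the number of labels gives
$$S=\Omega\big(\nu|E|^J\delta^{2Jk\ln T/w}\big)=\Omega\big(n|E|^{J-w}\delta^{2Jk\ln T/w}\big)=\Omega(n\delta^{-\alpha}).\qquad□$$

**Corollary 2.6.** *Let $s\in[1,2]$, and let $J,k\ge2$ be integers with $Jk<d$. For small $\varepsilon$ and $n\ge\varepsilon^{-k}$, some $n$ sites in $\ell_s^d$ require $\varepsilon$-AVDs of size $\Omega(n/\varepsilon^{(J-1)(k-1)/s})$. For $s=1$ this also holds for arbitrary convex cells.*

*Proof.* Combine Claim 1.3 with Theorem 2.5 for $w=T=1$. □

The choice $J=k=\lfloor\sqrt{d-1}\rfloor$ gives the exponent $(d-O(\sqrt d))/s$. The statement about convex cells has no Euclidean analog, since the exact Euclidean Voronoi diagram consists of $n$ convex cells.

**Corollary 2.7.** *Let $s\in[1,2]$, and suppose that $\lambda=\sqrt d+(d^2\ln T)^{1/3}<d/9$. For small $\varepsilon$ and $n\ge\varepsilon^{-d}$, there are $n$ sites in $\ell_s^d$ and a radius for which schemes of width $T$ have size $\Omega(n/\varepsilon^{(d-9\lambda)/s})$.*

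*Proof.* Take $k=\lceil d/\lambda\rceil$, $J=\lfloor(d-1)/k\rfloor$ and $w=\lceil\lambda^2/d\rceil$. Then $Jk\ge d-k\ge d-2\lambda$, $J\le\lambda$ and $wk\le4\lambda$. Hence $(J-w)(k-1)\ge d-7\lambda>0$, and in particular $J>w$. Finally, $2Jk\ln T/w\le2d^2\ln T/\lambda^2\le2\lambda$. □

## 3 A norm in which grids are nearly optimal

In this section we give a norm for which the lower bound survives when the width grows with $1/\varepsilon$. Let $d\ge4$ and $k=d-2$, and write points as $(x,y)\in\mathbb R^k\times\mathbb R^2$. For $j\ge1$ put
$$u_j=\big(\cos\tfrac1j,\sin\tfrac1j\big),\qquad v_j=(1,j,\dots,j^{k-1}),\qquad\eta_j=\frac1{16k\,j^{k+3}},$$
and define
$$\|(x,y)\|_*=\sup_{j\ge1}\big(|\langle u_j,y\rangle|+\eta_j|\langle v_j,x\rangle|\big).$$
This is a norm, because the supremum is finite, the $u_j$ span $\mathbb R^2$, and the $v_j$ span $\mathbb R^k$.

**Claim 3.1.** *If $\|\xi\|_\infty\le1$, then $\|(\xi,u_j)\|_*=1+\eta_j|\langle v_j,\xi\rangle|$.*

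*Proof.* The right side is term $j$ of the supremum. For $i\ne j$, the angle $\theta$ between $u_i$ and $u_j$ lies in $[1/(2i^2),1]$. Thus $0<\cos\theta\le1-\theta^2/4\le1-1/(16i^4)$. Also $\eta_i\|v_i\|_1\le1/(16i^4)$. So term $i$ is at most 1. □

**Theorem 3.2.** *Consider the norm $\|\cdot\|_*$ on $\mathbb R^d$, $d\ge4$. Let $\varepsilon$ be small enough and let $n\ge1/\varepsilon$.*

*(a) For every integer $T$ with $1\le T\le\varepsilon^{-1/(2d)}$, there are $n$ sites for which every certificate scheme of radius 1 and width $T$ has size $\Omega(n/(\varepsilon^{d-3}T^{d^2}))$.*

*(b) There are $n$ sites for which every $\varepsilon$-AVD has size $\Omega(n/\varepsilon^{d-3})$. This also holds for arbitrary convex cells.*

*Proof.* Let $M=kT$. Let $N$ be the largest integer with $\eta_M/(2N)>\varepsilon$, and put $\delta=1/(2N)$. The bound on $T$ ensures that $N$ is large and that $N=\Theta(1/(\varepsilon M^{k+3}))$. We identify $\mathbb R^k$ with the flat $y=0$.

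For each $j\le M$, consider the hyperplanes $\langle v_j,x\rangle=h/N$, $h\in\mathbb Z$, that meet the cube $[0,1]^k$. Choose a point $t$ of the cube on each of them, and create the site $(t,-u_j)$. By Claim 3.1, the distance from this site to a point $x$ of the cube is
$$1+\eta_j\,|\langle v_j,x\rangle-h/N|.\tag{3.1}$$
So its unit ball meets the cube exactly along the hyperplane. The number of sites is $m\le2kM^kN\le1/\varepsilon$.

The queries are the $\Omega(N^k)$ points of $\frac1N\mathbb Z^k+\delta e_1$ in $[1/4,3/4]^k$. Each $v_j$ is an integer vector with first entry 1. By (3.1), every query is therefore at distance at least $1+\eta_M\delta>1+\varepsilon$ from every site.

Take $\lfloor n/m\rfloor$ copies of this configuration, translated along $e_1$ so that each cube is at distance more than 2 from the sites of the other copies. Add distant sites until there are $n$.

(a) For a query $q$, consider the $M$ sites of its copy whose hyperplanes are $\langle v_j,x-q\rangle=\delta$, $j\le M$. Some region $R$ containing $q$ excludes $k$ of them, say those with $j\in A$. Give $q$ the label $(R,A)$. The complement of a unit ball excludes at most one site, and $k\ge2$, so $R$ is convex or tame. We apply Lemma 2.1 in $\mathbb R^k$ to $Z=R\cap\mathbb R^k$ and the vectors $v_j$, $j\in A$, which form a nonsingular Vandermonde matrix.

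Let $x\in\Delta(q)$. By (2.1), the polynomial with coefficient vector $x-q$ has absolute value at most $k\delta$ at $k$ distinct integers in $[1,M]$. Lagrange interpolation gives
$$\|x-q\|_\infty\le k^2(2M)^{k-1}\delta=O(\varepsilon M^{2d-2})=O(\varepsilon^{1/d}),$$
which is below $1/4$ for small $\varepsilon$. Thus $\Delta(q)$ lies in the cube of $q$. Its roof is covered by the unit balls of the $k$ excluded sites, so $Z$ misses it.

If $q'\in\Delta(q)$ is a query, the numbers $\langle v_j,q'-q\rangle$, $j\in A$, are multiples of $2\delta$. Each is at most $\delta$, and their sum is nonnegative. So they all vanish, and $q'=q$.

By Lemma 2.1, each of the at most $SM^k$ labels is used $O(1)$ times. Hence
$$S=\Omega\Big(\frac nm\cdot\frac{N^k}{M^k}\Big)=\Omega\Big(\frac{nN^{k-1}}{M^{2k}}\Big)=\Omega\Big(\frac n{\varepsilon^{d-3}M^{d^2-7}}\Big).$$

(b) Use the instance for $T=1$. Consider a cell and a copy that contains one of its representatives. Intersect the cell with the cube of that copy, and remove the balls of radius $1+\varepsilon$ about the representatives. By (3.1), this removes at most $b$ slabs. The remainder is therefore tame, with a larger $b$, or a union of $O(1)$ convex sets. It excludes every site. These remainders cover all the queries defined above, and part (a) used no other queries. □

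## 4 Upper bounds

In this section we show that the preceding bounds are close to the truth. We begin with two reductions that apply to all norms.

### 4.1 Reductions

**Lower envelopes.** We use the following result [1, Lemma 2.1]. Consider finitely many concave functions on the Euclidean unit ball of $\mathbb R^t$, with values in $[0,1]$ and gradients of length at most 1. There is a data structure of size $O(\varepsilon^{-t/2})$ that, given $x$, finds in time $O(\log(1/\varepsilon))$ a function whose value at $x$ is within $\varepsilon$ of the minimum.

**Lemma 4.1.** *Let $F=\min_pf_p$ be the minimum of finitely many functions on $[0,1]^t$. Suppose that $\Psi$ and all the functions $\Psi-f_p$ are convex and $K$-Lipschitz, where $K\ge1$.*

*(a) The cube can be covered by $O((K/\varepsilon)^{t/2})$ convex polytopes with $O(1)$ facets each. For each polytope there are an index $p$ and an affine function $A$ with $A\le F\le f_p\le A+\varepsilon$ on it.*

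*(b) A data structure of the same size finds, for any $x$, an index $p$ with $f_p(x)\le F(x)+\varepsilon$, in time $O(\log(K/\varepsilon))$.*

*Proof.* For (b), discard the functions that never attain the minimum. Apply the cited result to the concave functions $f_p-\Psi$, after extending them to a ball, smoothing them slightly and rescaling.

For (a), the function $G=\Psi-F=\max_p(\Psi-f_p)$ is convex. Extend $H=\Psi+G$ to a convex $2K$-Lipschitz function on $\mathbb R^t$. For $z\in\mathbb R^t$, let $x(z)$ minimize $H(x)+K|x-z|^2/2$. Then $g(z)=K(z-x(z))$ is a subgradient of $H$ at $x(z)$, so $|z-x(z)|\le2$.

Put $\eta=\varepsilon/(2t+2)$. Triangulate $[-2,3]^t$ by $O((K/\varepsilon)^{t/2})$ simplices of diameter at most $\sqrt{\eta/K}$. Let $\tilde x$ be the piecewise linear map that agrees with $x(\cdot)$ at the vertices, so that $|z-\tilde x(z)|\le2$. For $y\in[0,1]^t$, the map $z\mapsto y+z-\tilde x(z)$ sends the Euclidean ball of radius 2 about $y$ into itself. By Brouwer's theorem, $y=\tilde x(z)$ for some $z$. Hence the image simplices cover the cube. Our polytopes are their full-dimensional intersections with the cube. These still cover it, since their union is closed and dense in it.

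Consider a simplex with vertices $z_0,\dots,z_t$, and write $x_l=x(z_l)$ and $g_l=g(z_l)$. The affine function $A_0(x)=H(x_0)+\langle g_0,x-x_0\rangle$ satisfies
$$0\le H(x_l)-A_0(x_l)\le\langle g_l-g_0,x_l-x_0\rangle\le K|z_l-z_0|^2/4\le\eta.$$
By convexity, $A_0\le H\le A_0+\eta$ on the corresponding polytope $C$.

Let $c$ be the centroid of $C$, and choose $p$ with $f_p(c)=F(c)$. Let $A_1$ and $A_2$ be affine functions supporting $\Psi$ and $\Psi-f_p$ at $c$. The affine function $A_0+\eta-A_1-A_2$ is nonnegative on $C$ and at most $\eta$ at the centroid. It is therefore at most $(t+1)\eta=\varepsilon/2$ on $C$. Thus
$$(\Psi-A_1)+(G-A_2)\le\varepsilon/2$$
on $C$, and both terms are nonnegative. It follows that $F\ge A_1-A_2-\varepsilon/2$ and $f_p\le\Psi-A_2\le A_1-A_2+\varepsilon/2$. Take $A=A_1-A_2-\varepsilon/2$. □

**Corollary 4.2.** *For $m$ convex $O(1)$-Lipschitz functions on $[0,1]^t$, $t\ge2$, both conclusions of Lemma 4.1 hold with size $O(m/\varepsilon^{t-1})$ and query time $O(\log(1/\varepsilon))$.*

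*Proof.* If $m\le1/\varepsilon$, take $\Psi=\sum_pf_p$. Then $K=O(m)$, and $(m/\varepsilon)^{t/2}\le m/\varepsilon^{t-1}$. Otherwise use a grid of side $\Theta(\varepsilon)$, and note that $\varepsilon^{-t}\le m/\varepsilon^{t-1}$. □

**Reduction to a single scale.** Next we split the nearest neighbor problem into instances in which all relevant distances are comparable.

**Lemma 4.3.** *In any norm, $\mathbb R^d$ can be split into $O(n\log(1/\varepsilon))$ boxes of two kinds, among which a point can be located in time $O(\log(n/\varepsilon))$.*

*(i) In a box of the first kind, one site is a $(1+\varepsilon)$-approximate nearest neighbor of every point.*

*(ii) A box of the second kind is a cube $U$ of some side $\tau$, on which $\tau\le D_P\le O(\tau)$. It has a set $P_U$ of sites within distance $O(\tau)$, with $D_{P_U}\le D_P+\varepsilon\tau/8$ on $U$.*

*Moreover, $\sum_U|P_U|=O(n\log(1/\varepsilon))$.*

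*Proof.* Let $Y_i=P$ for all sufficiently negative $i$, and let $Y_{i+1}$ be a maximal $2^{i+1}$-separated subset of $Y_i$. Every site is within $2^{i+1}$ of $Y_i$. Put $h=\lceil\log_2(16/\varepsilon)\rceil$.

Split $\mathbb R^d\setminus P$ into the maximal dyadic cubes on which $D_P$ is at least the side length. On such a cube $U$, of side $\tau=2^i$, maximality gives $D_P\le C\tau$ for a constant $C\ge1$. Let $P_U$ consist of the points of $Y_{i-h}$ within $4C\tau$ of $U$. For $x\in U$, every site within $3D_P(x)$ of $x$ is within $\varepsilon\tau/8$ of $P_U$. Call $U$ *busy* if $|P_U|\ge2$.

A site belongs to $O(1)$ sets $P_U$ with $U$ of side $2^i$. If one of these cubes is busy, the site has a partner in $Y_{i-h}$ at distance $O(2^i)$. For a large enough constant $c$, a site and its partner are not both in $Y_{i+c}$, and no two points of $Y_{i+c}$ share a partner. So busy cubes of side $2^i$ contribute $O(|Y_{i-h}\setminus Y_{i+c}|)$ to $\sum_U|P_U|$. Summing over $i$ gives $O(nh)$. The busy cubes are the boxes of the second kind.

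Split their complement into $O(nh)$ boxes. Let $X$ be the interior of one of them with the sites removed, and let $p$ be a nearest site to some point of $X$. The ratio $\|x-p\|/D_P(x)$ is continuous on the connected set $X$ and takes the value 1. Whenever it is at most 3, it is at most $1+\varepsilon/4$. Indeed, $x$ lies in a cube $U$ that is not busy, and both $p$ and the nearest site to $x$ are within $\varepsilon\tau/8$ of the single point of $P_U$. Hence the ratio is at most $1+\varepsilon/4$ throughout $X$. By continuity, $p$ serves the whole box. □

After scaling a cube of the second kind to side 1, it suffices to find a nearest site in $P_U$ up to additive error $\varepsilon/2$. In $\ell_s$, the same error in the $s$th power of the distance suffices, since all distances are at least 1.

### 4.2 The $\ell_s$ norms

**Theorem 4.4.** *For $s\in[1,2]$, any $n$ sites in $\ell_s^d$ have an $\varepsilon$-AVD of size $O(n\log(1/\varepsilon)/\varepsilon^{d/s})$. A data structure of the same size finds $(1+\varepsilon)$-approximate nearest neighbors in time $O(\log(n/\varepsilon))$.*

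*Proof.* Consider a cube of the second kind, scaled to $[0,1]^d$. Let $\delta^s=\varepsilon/(4d)$ and $\phi(\xi)=(\xi^2+\delta^2)^{s/2}$. Then $0\le\phi(\xi)-|\xi|^s\le\delta^s$ and $\phi''\le2\delta^{s-2}$. Apply Lemma 4.1 with error $\varepsilon/4$ to
$$f_p(x)=\sum_i\phi(x_i-p_i),\qquad\Psi(x)=\delta^{s-2}|x|^2.$$
Here $K=O(\delta^{s-2})$, so the cube needs $O(\delta^{-d})=O(\varepsilon^{-d/s})$ cells. □

The large value of $K$ comes from sites that nearly share a coordinate with the query. With several lookups we can treat those sites separately, as a range tree does.

**Theorem 4.5.** *Let $s\in[1,2]$ and fix an integer $L\ge1$. Any $n$ sites in $\ell_s^d$ have, for every radius, a certificate scheme of size $O(n/\varepsilon^{d/2+d/L})$ and width $(L+1)^d+1$. They also have a $(1+\varepsilon)$-approximate nearest neighbor data structure of size $O(n\log(1/\varepsilon)/\varepsilon^{d/2+d/L})$ and query time $O(\log(n/\varepsilon))$. The constants depend on $L$.*

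*Proof.* First suppose that the queries and $m$ sites lie in $[0,1)^d$, and that additive error $O(\varepsilon)$ is allowed in the $s$th power of the distance. Put $\beta=\lceil\varepsilon^{-1/L}\rceil$. The *level* of two numbers is the least $j\in\{1,\dots,L\}$ for which their grid intervals of length $\beta^{-j}$ are neither equal nor adjacent. It is $L+1$ if there is no such $j$.

Let $\mathbf j\in\{1,\dots,L+1\}^d$, and let $X$ be a box whose $i$th side is a grid interval of length $\tau_i=\beta^{-\min(j_i,L)}$. Let $P(\mathbf j,X)$ be the set of sites whose coordinatewise levels with a point of $X$ are $\mathbf j$. This set does not depend on the chosen point. For any query, the $(L+1)^d$ sets whose boxes contain it partition the sites. Each site belongs to $O(\beta^d)$ sets in total.

For $p\in P(\mathbf j,X)$ and $x\in X$, put
$$f_p(x)=\sum_{i:\,j_i\le L}|x_i-p_i|^s.$$
The omitted terms add up to $O(\varepsilon)$. In the remaining terms $|x_i-p_i|\ge\tau_i$. After $X$ is stretched to the unit cube, each term therefore has first and second derivatives of absolute value at most 2. Lemma 4.1 applies with $\Psi=|x|^2$ and $K=O(1)$. Summing over the nonempty sets gives size $O(m\beta^d\varepsilon^{-d/2})$.

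For the data structure, apply this to each cube of the second kind in Lemma 4.3, after scaling the instance and $\varepsilon$ by suitable constants. Return the best of the at most $(L+1)^d$ candidates.

For the scheme, assume $r=1$. Apply the construction to each of the $O(n)$ unit grid cubes within distance 1 of a site, with the sites within distance 1 of that cube. The cube itself excludes all other sites. A polytope $C$ with index $p$ gives the tame region $C\setminus B(p,1+\varepsilon)$, which contains the far queries in $C$ and excludes all of $P(\mathbf j,X)$. The rest of the space splits into $O(n)$ boxes, each of which excludes every site. □

### 4.3 Extension to all norms

**Theorem 4.6.** *Consider $n$ sites in any norm on $\mathbb R^d$, $d\ge3$.*

*(a) There are an $\varepsilon$-AVD and a $(1+\varepsilon)$-approximate nearest neighbor data structure, both of size $O(n\log(1/\varepsilon)/\varepsilon^{d-1})$.*

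*(b) For every radius, there are a certificate scheme of width $O(1)$ and a $(1+\varepsilon)$-approximate near neighbor data structure, both of size $O(n/\varepsilon^{d-2})$.*

*Both data structures have query time $O(\log(n/\varepsilon))$.*

*Proof.* For (a), apply Corollary 4.2 to the functions $\|x-p\|$, $p\in P_U$, in each cube of the second kind, and sum the sizes using Lemma 4.3.

For (b), assume $r=1$ and take a grid whose side is a small enough constant. Consider the $O(n)$ pairs of grid cubes $(U,U')$ such that $U'$ contains a site and the vector $v$ from the center of $U'$ to the center of $U$ has norm at most 3. Each cube is in $O(1)$ pairs. If $\|v\|\le1/2$, any site of $U'$ answers all queries in $U$, and none of those queries is far.

Otherwise put $e=v/\|v\|$, and choose a linear functional $h$ of norm 1 with $h(e)=1$. Write $x=\bar x+h(x)e$, where $\bar x\in\ker h$. The function
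$$\omega(\bar x)=\max\{\tau:\|\bar x+\tau e\|\le1\}$$
is concave with values in $[0,1]$ for $\|\bar x\|\le1$. It is therefore $O(1)$-Lipschitz for $\|\bar x\|\le1/2$. Since the grid is fine, the projection of $U$ to $\ker h$ lies in a cube all of whose points are within $1/2$ of $\bar p$ for every $p\in U'$. Also $h(q)>h(p)$ for all $q\in U$ and $p\in U'$.

For the sites $p\in U'$, define the convex functions $f_p(\bar x)=-h(p)-\omega(\bar x-\bar p)$. For $q\in U$,
$$\|q-p\|\le1\iff h(q)+f_p(\bar q)\le0,$$
and $h(q)+f_p(\bar q)\le\varepsilon$ implies $\|q-p\|\le1+\varepsilon$. Apply Corollary 4.2 with $t=d-1$. The size is $O(|P\cap U'|/\varepsilon^{d-2})$, which sums to $O(n/\varepsilon^{d-2})$ over all pairs. If a site of $U'$ is within distance 1 of $q$, then the site returned for $\bar q$ is within $1+\varepsilon$. This gives the data structure.

For the scheme, a polytope $C$ with affine function $A$ gives the convex region
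$$\{q\in U:\ \bar q\in C,\ h(q)+A(\bar q)>0\}.$$
It excludes every site of $U'$, because $A\le F$. It contains every far query $q\in U$ with $\bar q\in C$, because $f_p\le A+\varepsilon$ for the index $p$ of $C$. The cube $U$ itself excludes the sites of all cubes not paired with it. The space outside the cubes $U$ splits into $O(n)$ boxes, each of which excludes every site. □
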